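# A short proof of consistency for subsampling moment estimators from marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Sherman (2001) proved that subsampling gives $L_2$ consistent estimators of the moments of a general statistic when a stationary mixing random field is observed at the points of an independent, stationary mixing point process. We give a short, self-contained proof of their theorem in which mixing is applied only to events, so that no covariance inequality is needed. Their conditions on the subregions and on the moments are kept: bounded moments of order $2+\delta$ for estimating a mean, and of order $4+\delta$ for estimating a variance. Their maximal correlation condition on the point process is replaced by the strong mixing condition that it implies.

*AMS subject classifications:* primary 62M30; secondary 62G09.

*Keywords and phrases:* Efron–Stein inequality, marked point processes, random fields, strong mixing, subsampling, variance estimation.

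## 1 Introduction

Let $\{Z(s), s\in\mathbf R^d\}$ be a strictly stationary random field with values in an arbitrary measurable space, and let $N$ be a stationary point process on $\mathbf R^d$, independent of $Z$. The data are the pairs $(s_i,Z(s_i))$, where $s_i$ runs over the points of $N$ in a large region $K_n$. To estimate the mean of a statistic $h(K_n)$, one recomputes the statistic on all translates of a small copy of $K_n$ and averages the results.

Estimators of this kind were studied by Carlstein (1986) for time series, and by Sherman and Carlstein (1994) and Sherman (1996) for lattice data. For marked point processes, $L_2$ consistency is the main result (Theorem 1) of Politis and Sherman (2001). Later work in other settings includes Ekström (2008), Biscio and Waagepetersen (2019), and Tewes, Politis and Nordman (2019).

Politis and Sherman condition on $N$, which splits the covariance of two replicates into two terms. The first is bounded by a covariance inequality for unbounded strongly mixing variables, of the type due to Davydov (1968). The second calls for a different argument and a maximal correlation assumption. A further uniform integrability argument then handles the variance estimator.

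The proof given here has two steps, and both concern the fraction $G(u)$ of replicates that exceed a level $u$. First, the variance of $G(u)$ is at most its mean variance with $N$ held fixed plus its mean variance with $Z$ held fixed. Each of these is an average of covariances of *events*, which the definition of strong mixing controls. Second, we integrate over $u$. The resulting bound holds in $L_4$ as readily as in $L_2$, so it also settles the variance estimator.

The ingredients are known. The first step uses the two-variable case of the inequality of Efron and Stein (1981); see also Steele (1986). Bounding the variance of a subsampling distribution function by separating close and distant blocks is standard; see Politis and Romano (1994), and Politis, Paparoditis and Romano (1998) for irregularly spaced data. The second step is the device used by Dedecker and Merlevède (2017, proof of Proposition 3.2) to bound empirical Wasserstein distances for dependent sequences. Our contribution is their combination, which removes the need for any auxiliary result on mixing. Both steps are proved in full below.

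Section 2 gives the assumptions and Section 3 states the results. Section 4 contains the proofs and a comparison with other arguments.

## 2 Dependence and sampling regions

### 2.1 Mixing conditions

We realize $N$ and $Z$ on a product probability space. As usual, $N$ is locally finite and $Z$ is jointly measurable, so that the marks $Z(s_i)$ are random variables. Write $d(\cdot,\cdot)$ for sup-distance and $|E|$ for volume. Let $\mathcal F_Z(E)$ and $\mathcal F_N(E)$ be the $\sigma$-algebras generated by the restrictions of $Z$ and $N$ to $E$. For $W=Z$ or $W=N$, put

$$\alpha_W(k;l):=\sup\{|P(A_1\cap A_2)-P(A_1)P(A_2)| : A_1\in\mathcal F_W(E),\ A_2\in\mathcal F_W(E+s)\}. \tag{1}$$

Here $E$ ranges over compact convex sets with $|E|\le l$, and $s$ over vectors with $d(E,E+s)\ge k$. Our mixing condition is

$$\alpha_Z(l;l^d)\to0\quad\text{and}\quad\alpha_N(l;l^d)\to0\qquad\text{as } l\to\infty. \tag{2}$$

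Politis and Sherman make the same assumption on $Z$. For $N$ they require $\rho_N(l;l^d)\to0$, where $\rho_N$ is the maximal correlation between square integrable variables measurable with respect to the same pairs of $\sigma$-algebras. Taking these variables to be indicators gives $\alpha_N\le\rho_N$. Their assumptions therefore imply (2).

### 2.2 Regions and subregions

Let $K\subset[0,1]^d$ be compact with nonempty interior; this includes every compact convex subset of positive volume. The observation region is $K_n:=nK$. Choose $c=c_n\in(0,1)$ with

$$c\to0\quad\text{and}\quad cn\to\infty\qquad\text{as } n\to\infty, \tag{3}$$

and set

$$m:=\lfloor cn\rfloor,\qquad B_n:=K_m,\qquad D_n:=\{y\in K_n: B_n+y\subset K_n\}.$$

Thus $D_n$ is the set of displacements that Politis and Sherman denote by $K_n^{1-c}$.

Fix a cube $a+[0,2r]^d\subset K$ with $r>0$. We consider only those $n$ for which $1\le m\le rn$; by (3), this excludes finitely many. Since $B_n\subset[0,rn]^d$, the set $D_n$ contains $na+[0,rn]^d$, and so

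$$|D_n|\ge(rn)^d. \tag{4}$$

Let $\mu$ denote the uniform probability distribution on $D_n$.

## 3 Moment and variance estimation based on subsampling

### 3.1 Moments of a general statistic

Let $h(K_n)$ be a real-valued measurable function of the data in $K_n$; the function may depend on $n$. The replicate $h(B_n+y)$ is obtained by applying the function that defines $h(B_n)$ to the pairs $(s_i-y,Z(s_i))$ with $s_i\in B_n+y$. The subsampling estimator is

$$\overline h(B_n):=\int h(B_n+y)\,\mu(dy).$$

**Theorem 1:** *In the setting of Sections 1 and 2, assume (2) and (3). Suppose that $E[h(K_n)]\to\gamma\in\mathbf R$, and that for some $q>2$ and $0<C<\infty$,*

$$E|h(K_n)|^q\le C\quad\text{for all } n. \tag{5}$$

*Then $\overline h(B_n)\to\gamma$ in $L_p$ for every $p$ with $2\le p<q$.*

The case $p=2$, $q=2+\delta$ contains Theorem 1 of Politis and Sherman (2001).

### 3.2 The variance of a general statistic

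Given a statistic $S(K_n)$ and positive normalizing constants $\tau_n$, define

$$t(K_n):=\tau_n\big(S(K_n)-E[S(K_n)]\big),\qquad \hat\theta:=\tau_m^2\int\big[S(B_n+y)-\overline S(B_n)\big]^2\mu(dy).$$

**Theorem 2:** *In the same setting, assume (2) and (3). Suppose that $Var(t(K_n))\to\theta$, and that $\sup_nE|t(K_n)|^{4+\delta}<\infty$ for some $\delta>0$. Then $\hat\theta\to\theta$ in $L_2$.*

The choice $\tau_n=|K_n|^{1/2}$ gives Theorem 2 of Politis and Sherman, and a regularly varying normalization gives their Corollary 2. A Poisson process is independent on disjoint sets, so it has $\alpha_N(l;l^d)=0$ for $l>0$. This gives their Corollary 1:

**Corollary 1:** *If $N$ is a homogeneous Poisson process, then in Theorems 1 and 2 condition (2) need only be checked for $Z$.*

## 4 Technical proofs

Fix $n$, and write $X_y:=h(B_n+y)$ and $X:=h(B_n)$. A superscript $N$ or $Z$ on $E$, $Var$ or $Cov$ means that this process is held fixed while the other is integrated out.

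Every $X_y$ has the law of $X$. Indeed, with $N$ fixed, stationarity of $Z$ allows us to replace the marks $Z(s_i)$ by $Z(s_i-y)$ without changing the law of $X_y$. The result is $h(B_n)$ computed from $Z$ and the shifted points $\{s_i-y\}$. These points have the law of $N$ and are independent of $Z$.

Define

$$G(u):=\int 1\{X_y>u\}\,\mu(dy),\qquad \varepsilon_n:=\alpha_Z(m;m^d)+\alpha_N(m;m^d)+2\Big(\frac{4m}{rn}\Big)^d.$$

Conditions (2) and (3) give $\varepsilon_n\to0$.

**Lemma 1:** *$Var\,G(u)\le\varepsilon_n$ for every real $u$.*

**Proof:** Write $G=G(u)$ and $I_y=1\{X_y>u\}$. By independence, $E^NG-EG=E^N(G-E^ZG)$. Jensen's inequality therefore gives

$$Var\,G=E[Var^NG]+E\big[(E^NG-EG)^2\big]\le E[Var^NG]+E[Var^ZG]. \tag{6}$$

Consider

$$Var^NG=\iint Cov^N(I_x,I_y)\,\mu(dx)\,\mu(dy).$$

Let $Q=[0,m]^d$, which contains $B_n$. With $N$ fixed, $I_y$ is the indicator of an event in $\mathcal F_Z(Q+y)$. If $d(x,y)\ge2m$, then $d(Q+x,Q+y)\ge m$, and the integrand is at most $\alpha_Z(m;m^d)$ by definition (1). The remaining pairs have $\mu\times\mu$ measure at most $(4m)^d/|D_n|$, and on them the integrand is at most 1. By (4),

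$$Var^NG\le\alpha_Z(m;m^d)+\Big(\frac{4m}{rn}\Big)^d.$$

With $Z$ fixed, $I_y$ is the indicator of an event in $\mathcal F_N(Q+y)$. Hence $Var^ZG$ obeys the same bound with $\alpha_N$ in place of $\alpha_Z$. Insert both bounds in (6). $\square$

**Proof of Theorem 1:**

By the inequalities of Jensen and Markov, for $u\ne0$,

$$Var\,G(u)\le P(X>u)\,P(X\le u)\le P(|X|\ge|u|)\le C|u|^{-q}.$$

Since $|G(u)-EG(u)|\le1$ and $p\ge2$, this bound and Lemma 1 give

$$E|G(u)-EG(u)|^p\le Var\,G(u)\le\min(\varepsilon_n,\,C|u|^{-q}).$$

Every real $x$ satisfies $x=\int_{\mathbf R}(1\{x>u\}-1\{0>u\})\,du$. Apply this to $X_y$, average over $y$, and subtract expectations; Fubini's theorem applies because $E|X|<\infty$. Almost surely,

$$\overline h(B_n)-EX=\int_{\mathbf R}\big(G(u)-EG(u)\big)\,du.$$

Minkowski's inequality now yields

$$\|\overline h(B_n)-EX\|_p\le\int_{\mathbf R}\min(\varepsilon_n,\,C|u|^{-q})^{1/p}\,du=\frac{2q}{q-p}\,C^{1/q}\,\varepsilon_n^{1/p-1/q}, \tag{7}$$

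where the integral is evaluated by splitting it at $|u|=(C/\varepsilon_n)^{1/q}$. The right side tends to 0, and $EX=E[h(K_m)]\to\gamma$. $\square$

**Proof of Theorem 2:**

The estimator $\hat\theta$ is the variance of $y\mapsto t(B_n+y)$ under $\mu$. Thus $\hat\theta=\overline{t^2}(B_n)-[\,\overline t(B_n)]^2$, and

$$\|\hat\theta-\theta\|_2\le\|\overline{t^2}(B_n)-\theta\|_2+\|\overline t(B_n)\|_4^2.$$

Both terms tend to 0 by Theorem 1. For the first, take $h=t^2$, $\gamma=\theta$, $p=2$ and $q=2+\delta/2$. For the second, take $h=t$, $\gamma=0$, $p=4$ and $q=4+\delta$. $\square$

**Remark (comparison with other arguments):** The count of close pairs in Lemma 1 is shared with the original proof. Three other parts of that proof have been removed.

(a) *The covariance inequality for unbounded variables.* When applied conditionally on $N$, this inequality also produces random conditional moments, which must then be averaged. Here the moment assumption enters once, unconditionally, through Markov's inequality.

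(b) *The separate treatment of the conditional means $E^NX_y$ by maximal correlation.* Inequality (6) is symmetric in $N$ and $Z$, so one estimate serves for both.

(c) *The uniform integrability argument that upgrades $L_2$ convergence of $\overline t(B_n)$ to $L_4$ convergence.* This is now the case $p=4$ of (7).

Another proof under (2) can be assembled from the literature. The strong mixing coefficient of the marked process is at most the sum of those of $N$ and $Z$; see Pawlas and Švarc Petráková (2026, Example 3), and Bradley (2005, Section 5) for the general principle. One may then apply Davydov's inequality, or truncate as in Carlstein (1986) and apply a covariance inequality for bounded variables. Either version rests on two auxiliary results on mixing, and still needs a passage from $L_2$ to $L_4$ for Theorem 2. In the proof above, line (6) replaces the first of these results, and the single integral (7) replaces both the second result and the passage to $L_4$. Integration over levels also underlies the covariance inequality of Rio (1993), where it is a double integral for a pair of variables. Here it is performed once, on the estimator itself.
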